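\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pa}{pa}
\allowdisplaybreaks

\begin{document}

\title{Recovery of Overlapping Consecutive Submatrices:\\ The Exact Limit and a Linear-Time Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
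We study particle picking in the consecutive submatrix model when the particles may overlap. A Poisson number of $k\times k$ blocks, $m$ on average, are placed uniformly on an $n\times n$ torus. Each block adds a known amount $\lambda$ to the entries it covers, and the sum is observed in standard Gaussian noise. We assume that the density $p=m/n^2$ tends to zero and that $k\le n/4$ exceeds every power of $\log n$, so a typical entry may lie in almost $k^2$ blocks. We find the limiting law of the posterior intensity at a true location. If $\lambda^2k\to\tau$ and $p\log(1/p)/\lambda^2\to\kappa$, the normalized minimum mean-squared error of the location map tends to $1-q(\tau)^2\,16^{-\kappa}$, where $q$ is an explicit random walk functional. The factor $16^{-\kappa}$ is the cost of crowding, and comes from pairs of blocks that can exchange their columns. In particular, almost all blocks can be located exactly if and only if $\lambda^2/\max\{1/k,\,p\log(1/p)\}\to\infty$. An algorithm with $O(n^2)$ arithmetic operations attains the limit, so the problem has no statistical-computational gap, even in the constants. Up to logarithmic factors, we also find the thresholds for localization within a tolerance smaller than the block size and spacing, and, for $m\to\infty$ with $m=o(n)$, for recovery of every block.
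\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem of locating many square blocks with elevated mean in a large Gaussian matrix, when the blocks are so numerous that they lie on top of one another. We ask how well they can be located, and whether the best accuracy can be reached efficiently.

The model comes from Dadon, Huleihel and Bendory \cite{DHB}, who proposed submatrices with consecutive indices as an idealization of particle picking in cryo-electron microscopy (cryo-EM). They plant $m$ disjoint $k\times k$ blocks of mean $\lambda$ in an $n\times n$ matrix, with $mk\le n$. Up to logarithmic factors, they place the threshold for exact recovery at $\lambda=k^{-1/2}$ and the threshold for correlated recovery at $\lambda=k^{-1}$. They draw two conclusions: picking has no computationally hard regime, and the number of particles is essentially irrelevant.

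Under the condition $mk\le n$, the particles cover at most a fraction $1/m$ of the image. Real specimens can be crowded, and the projections of molecules at different depths then add up \cite{RGD}. Each particle is seen through the others, and the likelihood no longer splits into single-particle searches. This is the natural place to look for a dependence on $m$ or for a hard regime.

The closest results that we know of do not reach this setting. Multiscale scans detect a single rectangle near-optimally \cite{ADH}. The sequel \cite{OJBH} of \cite{DHB} studies the detection of inhomogeneous blocks. The guarantees of \cite{MS} for finding many rotated templates require the copies to be far apart, and the analysis of multi-target detection in \cite{ABBE} lets copies touch but not overlap. Super-resolution theory \cite{CF} does allow overlapping pulses, but for low-pass kernels and separated centers.

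\paragraph{Main contributions.} We let the blocks fall independently on a torus, with density $p=m/n^2\to0$, and take $k\le n/4$ larger than every power of $\log n$. The parameters are known. The mean number of blocks over a pixel, $pk^2$, can be anything up to $o(k^2)$. Recovery to the pixel turns out to depend on just two numbers,
\begin{align}
\tau_n\triangleq\lambda^2k,\qquad \kappa_n\triangleq\frac{p\log(1/p)}{\lambda^2}.\label{eq:params}
\end{align}
When they converge to $\tau$ and $\kappa$, we determine the limiting law of the posterior intensity at a typical particle (Theorem~\ref{thm:limit}). This law gives the optimal tradeoff between correct and false picks, and it gives the normalized minimum mean-squared error (MMSE),
\begin{align}
\s{MMSE}\longrightarrow 1-q(\tau)^2\,16^{-\kappa}.\label{eq:main}
\end{align}
Here $q(\tau)$ describes the uncertainty in one coordinate of an isolated particle. Whenever the limit is less than one, a linear-time algorithm computes the whole posterior map up to a vanishing relative error (Theorem~\ref{thm:alg}).

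Thus the first conclusion of \cite{DHB} survives heavy overlap, and holds with exact constants. For locating almost all particles, the second survives until about $k/\log k$ particles cover each pixel. Beyond that point a new barrier, $\lambda^2\asymp p\log(1/p)$, takes over, and making the particles larger no longer helps. Table~\ref{tab} lists this threshold together with those for two other criteria.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l||c|c|}
\hline
\textbf{Criterion}&\textbf{Impossible}&\textbf{Easy}\\\hline
Almost exact&$\lambda^2=O\big(\frac1k\vee p\log\frac1p\big)$&$\lambda^2=\omega\big(\frac1k\vee p\log\frac1p\big)$\\\hline
Within $\rho$ pixels&$\lambda^2=o\big(\frac1{k\rho}\vee\frac{p}{\log^4k}\big)$&$\lambda^2=\omega\big(\frac{\log n}{k\rho}\vee p\log^2n\big)$\\\hline
Exact&$\lambda^2=o\big(\frac1k\vee\frac{m^2}{n^2}\big)$&$\lambda^2=\omega\big(\frac{\log n}k\vee\frac{m^2\log^2n}{n^2}\big)$\\\hline
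\end{tabular}
\caption{Recovery thresholds under assumption \eqref{eq:standing}. The second row assumes $\rho=o(k\wedge p^{-1/2})$. The third assumes $m\to\infty$ and $m=o(n)$.}\label{tab}
\end{table}

The source of the new barrier is shown in Figure~\ref{fig}. If two particles at $(a,b)$ and $(a',b')$ exchange their columns, the image changes only on four rectangles of area $|a-a'||b-b'|$. A particle has of order $\kappa$ partners for which this change is comparable to the noise, and they are spread over all aspect ratios. The main work is to prove that these exchanges, together with small shifts, are the \emph{only} ambiguity. Our algorithm does this by following each particle through windows of fixed area and changing shape, and deciding each exchange at random as it arises.

Several ingredients are classical. The exchange is Ryser's interchange \cite{Ryser}. Testing a point set against Haar functions on rectangles of equal area is Roth's method in discrepancy theory \cite{Roth}. The random walk behind $q$ is the one from change-point estimation \cite{Hinkley}. Ambiguous pairings also govern particle tracking and planted matching \cite{Chertkov,MMX}, where the objects to be matched are given rather than hidden in an image.

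\paragraph{Notation.} A pixel $t=(t_1,t_2)\in\bZ_n^2$ has row $t_1$ and column $t_2$. Differences of coordinates are taken in $(-n/2,n/2]$. For vectors $f,g$, the matrix $f\otimes g$ has entries $f(i)g(j)$. We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the entrywise inner product and norm, and $\xi(K)=\sum_{t\in K}\xi_t$. Logarithms are natural, $\vee$ and $\wedge$ denote maximum and minimum, $[u]_+=u\vee0$, and $\Rightarrow$ is convergence in law. An event holds with high probability (w.h.p.) if its probability tends to one.

\section{Problem Formulation}\label{sec:model}

Let $f_a$ be the indicator of $\{a,\dots,a+k-1\}\subset\bZ_n$. The block with location $t$ is $F_t\triangleq f_{t_1}\otimes f_{t_2}$. We also call it a \emph{particle} at $t$.

\begin{definition}[Overlapping consecutive submatrices]\label{def:model}
Let $(\xi_t)_{t\in\bZ_n^2}$ be i.i.d.\ Poisson variables with mean $p=m/n^2$, and let $\s Z$ be an independent matrix of i.i.d.\ $\cN(0,1)$ entries. We observe
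\begin{align}
\s X=\lambda\sum_t\xi_tF_t+\s Z.
\end{align}
\end{definition}

The parameters $k$, $m$ and $\lambda>0$ are known and depend on $n$. Throughout the paper we assume
\begin{align}
m\ge1,\qquad p\to0,\qquad k\le n/4,\qquad k/\log^Cn\to\infty\ \text{ for every fixed }C.\label{eq:standing}
\end{align}
The \emph{posterior map} is $\pi_t=\pi_t(\s X)\triangleq\bE[\xi_t\mid\s X]>0$, and $\s{MMSE}\triangleq m^{-1}\bE\norm{\xi-\pi}^2$.

\begin{definition}[Recovery criteria]
An integer-valued estimator $\hat\xi\ge0$ achieves \emph{exact recovery} if $\hat\xi=\xi$ w.h.p., and \emph{almost exact recovery} if $\bE\|\hat\xi-\xi\|_1=o(m)$. For an integer $\rho\ge1$, a list of pixels \emph{hits} a particle if some listed pixel differs from its location by less than $\rho$ in both coordinates. The list achieves \emph{recovery within $\rho$} if, in expectation, it has at most $(1+o(1))m$ entries and hits $(1-o(1))m$ particles.
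\end{definition}

To speak of a typical particle, let $\pr^\circ$ be the law of the model with one extra, \emph{tagged}, particle at an independent uniform location $x$. The Mecke formula \cite[Theorem 4.1]{LP} gives, for $\varphi\ge0$,
\begin{align}
m\,\bE^\circ\varphi(x,\s X)=\bE\sum_t\xi_t\,\varphi(t,\s X)=\bE\sum_t\pi_t\,\varphi(t,\s X).\label{eq:mecke}
\end{align}
In particular, $\s{MMSE}=1+p-\bE^\circ\pi_x$.

\section{Main Results}\label{sec:main}

\subsection{Recovery to the pixel}

In this subsection, $\tau_n\to\tau\in[0,\infty]$ and $\kappa_n\to\kappa\in[0,\infty]$.

\paragraph{Upper bounds.} We first describe the algorithm. Put $L=\log(1/p)$. If $\lambda^2>(L/k)\vee pL^2$, we begin by adding independent noise and rescaling, so that equality holds. Then set
\[
A\triangleq\lambda^{-2},\qquad\epsilon\triangleq pA .
\]
Let $\ell$ be the least power of two that is at least $\log(1/\epsilon)$, and let $G$ be the least power of two that is at least $\ell^2A$. We superpose the four corners of each block by forming
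\[
\s Y_t\triangleq\tfrac14\big(\s X_t-\s X_{t+(k,0)}-\s X_{t+(0,k)}+\s X_{t+(k,k)}\big).
\]
A \emph{level} is a power of two $h\le G$, with associated width $w=G/h$ and norm $\norm t_h\triangleq(|t_1|/h)\vee(|t_2|/w)$. Its \emph{grid} consists of the rows divisible by $h/16$ and the columns divisible by $w/16$. The basic statistic is
\begin{align}
\s T_h(a,b)\triangleq\frac1{\lambda G}\ip{\s Y,\ \big(\one_{[a,a+h)}-\one_{[a-h,a)}\big)\otimes\big(\one_{[b,b+w)}-\one_{[b-w,b)}\big)}.\label{eq:T}
\end{align}
For $a\ne a'$, let $\phi_{a,a'}$ equal $1$ on $[a\wedge a',a\vee a')$, equal $-1/(2\ell^3)$ on the two adjacent intervals of length $\ell^3|a-a'|$, and vanish elsewhere.

\medskip
\noindent\textbf{Tracking algorithm.} Ties are broken by a fixed rule. A run that cannot carry out an instruction stops with no output.
\begin{enumerate}[leftmargin=*]
\item \emph{Seeds.} Let $h_0=\ell^{20}$. Among the grid points of level $h_0$ with $\s T_{h_0}>1/2$, choose a maximal set whose pairwise $\norm\cdot_{h_0}$-distances are at least $2$. Perform $\ell$ independent runs of Steps 2 and 3 from each of these seeds.
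\item \emph{Tracking.} Start from the seed $(a,b)$ with $h=\ell h_0$. While $w=G/h>\ell^{30}$, do the following.
\begin{enumerate}
\item Move $b$ by at most $4\ell w$ to a grid column with $\s T_h(a,b)>1/2$.
\item Look for a grid point $(a',b')$ with $\ell^3h/2\le|a'-a|\le3\ell^3h$, $|b'-b|\le11\ell w$ and $|\s T_h(a',b')|>1/8$. If there is none, double $h$ and skip (c).
\item Let $h^*=\ell^{10}h$ and $w^*=G/h^*$. Among the grid columns $j$ of level $h^*$ with $|j-b|\le13\ell w$ and $\s T_{h^*}(a,j)>1/2$, choose a maximal set with gaps at least $2w^*$. If it has one element, move $b$ there. If it has two elements $b_1<b_2$, compute
\[
y=4\lambda\sgn(a'-a)\ip{\s Y,\phi_{a,a'}\otimes\phi_{b_1,b_2}},
\]
and move $b$ to $b_1$ with probability $e^y/(1+e^y)$ and to $b_2$ otherwise. Replace $h$ by $h^*$.
\end{enumerate}
\item \emph{Finishing.} Let $r=\ell^{32}$. Choose an output row $i_0\in[a-r,a+r]$ as follows. If $\tau_n>\ell^3$, take a row with $\s T_1(i_0,b)>1/2$. Otherwise let
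\[
\Gamma_i=\lambda\sum_{j=b}^{b+k-1}(\s X_{i,j}-\s X_{i+k,j}),
\]
let $\bar\Gamma$ be the average of $\Gamma_i$ over $r<|i-a|\le2r$, and draw $i_0$ with probability proportional to $\exp\big(-\sum_{a-r\le i<i_0}(\Gamma_i-\bar\Gamma)\big)$. Choose the output column independently, by the transposed rule applied to the same $(a,b)$.
\item \emph{Output.} Let $\hat\pi_t$ be the total number of runs with output $t$, divided by $\ell$.
\end{enumerate}

\begin{theorem}[The posterior map in linear time]\label{thm:alg}
Assume \eqref{eq:standing}, $\tau>0$ and $\kappa<\infty$. The tracking algorithm uses $O(n^2)$ arithmetic operations, and $\bE\norm{\hat\pi-\pi}_1=o(m)$.
\end{theorem}

Here an exponential or a random draw counts as one operation. The powers of $\ell$ are chosen to simplify the proof, and we make no claim about performance at practical image sizes.

\paragraph{Lower bounds.} The next result identifies the posterior itself, and so bounds every procedure. For $0<\tau<\infty$, let $(W_e)_{e\in\bZ}$ be a two-sided random walk with $W_0=0$, whose steps away from the origin are i.i.d.\ $\cN(-\tau,2\tau)$. Define
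\[
Q_\tau\triangleq\Big(\sum_{e\in\bZ}\exp W_e\Big)^{-1},\qquad Q_0\triangleq0,\qquad Q_\infty\triangleq1,\qquad q(\tau)\triangleq\bE Q_\tau .
\]
Let $Q'_\tau$ be an independent copy of $Q_\tau$. Let $\{y_i\}$ be an independent Poisson process on $\mathbb R$ with intensity $2\kappa(1\wedge e^{-y})\,\mathrm dy$. Set
\begin{align}
\Pi\triangleq Q_\tau Q'_\tau\prod_i\frac1{1+e^{y_i}},\label{eq:Pi}
\end{align}
with $\Pi\triangleq0$ if $\kappa=\infty$.

\begin{theorem}[Limiting posterior]\label{thm:limit}
Assume \eqref{eq:standing}. For all $\tau,\kappa\in[0,\infty]$, we have $\pi_x\Rightarrow\Pi$ under $\pr^\circ$.
\end{theorem}

\begin{corollary}[Optimal picking]\label{cor}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item $\s{MMSE}\to1-q(\tau)^2\,16^{-\kappa}$.
\item Suppose that each pick costs a fixed $\theta\in(0,1)$ and each particle found earns $1$. Then, over all data-dependent sets of pixels $\hat{\s K}$,
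\[
\sup_{\hat{\s K}}\frac1m\bE\big[\xi(\hat{\s K})-\theta|\hat{\s K}|\big]\longrightarrow\bE\big[1-\theta/\Pi\big]_+ .
\]
\item Almost exact recovery is possible if and only if $\tau_n\to\infty$ and $\kappa_n\to0$.
\end{enumerate}
Both limits, and almost exact recovery when it is possible, are attained with $O(n^2)$ operations.
\end{corollary}

\subsection{Other recovery criteria}

\paragraph{Upper bounds.} If we give up logarithmic factors, a tracker without random choices is enough.

\begin{theorem}[Recovery upper bounds]\label{thm:upper}
Assume \eqref{eq:standing}. The following can be achieved with $O(n^2)$ operations.
\begin{enumerate}
\item Recovery within $\rho$, if $\rho=o(k\wedge p^{-1/2})$ and $\lambda^2=\omega\big(\frac{\log n}{k\rho}\vee p\log^2n\big)$.
\item Exact recovery, if $m=o(n)$ and $\lambda^2=\omega\big(\frac{\log n}{k}\vee\frac{m^2\log^2n}{n^2}\big)$.
\end{enumerate}
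\end{theorem}

\paragraph{Lower bounds.} These conditions are tight up to logarithms. In particular, the crowding barrier cannot be avoided by asking for less than pixel accuracy.

\begin{theorem}[Recovery lower bounds]\label{thm:lower}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item If $p\rho^2\to0$ and $\lambda^2=o\big(\frac1{k\rho}\vee\frac p{\log^4k}\big)$, then every list of expected length $O(m)$ hits $o(m)$ particles in expectation.
\item If $m\to\infty$, $m=o(n)$ and $\lambda^2=o\big(\frac1k\vee\frac{m^2}{n^2}\big)$, then $\pr(\hat\xi=\xi)\to0$ for every estimator.
\end{enumerate}
\end{theorem}

\paragraph{Phase diagrams.} Let $k=\Theta(n^\beta)$, $m=\Theta(n^\gamma)$ and $\lambda=\Theta(n^{-\alpha})$, with $0<\beta<1$ and $0<\gamma<2$. Each task below is easy under the stated inequality and impossible under the strict reverse one.
\begin{enumerate}
\item \emph{Recovery within some $\rho=o(k\wedge p^{-1/2})$:} $2\alpha<2\beta\wedge(2-\gamma)$.
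\item \emph{Almost exact recovery:} $2\alpha<\beta\wedge(2-\gamma)$.
\item \emph{Exact recovery, for $\gamma<1$:} $2\alpha<\beta\wedge(2-2\gamma)$.
\end{enumerate}
The terms involving $\beta$ are the two thresholds of \cite{DHB}. The terms involving $\gamma$ are due to crowding.

\section{Proofs}\label{sec:proofs}

For Theorems~\ref{thm:alg} and \ref{thm:limit} we introduce an explicit product $\Pi_{n,B}$ of likelihood terms. The algorithm gives the true location probability at least about $\Pi_{n,B}$, while an observer with side information gives it at most about $\Pi_{n,B}$. We show that this forces both to agree with the posterior. As a result, we never need to analyze a run after it has made a wrong choice.

\subsection{Preliminaries}\label{sec:prelim}

Give a particle at $t$ nine \emph{corners} $c=t+k(i,j)$, $i,j\in\{-1,0,1\}$, with weights $\omega_c=(-1/2)^{|i|+|j|}$. The corner of weight $1$ is the location itself. Let $H_a(i)=\one\{i\ge a\}$, in local coordinates.

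\begin{lemma}\label{lem:tent}
A rectangle with sides at most $k$ contains at most one corner of each particle. On such a rectangle,
\begin{align}
\s Y=\lambda\sum_c\omega_cH_{c_1}\otimes H_{c_2}+(\text{a function of the row})+(\text{a function of the column})+\tilde{\s Z},\label{eq:local}
\end{align}
where the sum is over the corners in the rectangle and $\tilde{\s Z}$ has i.i.d.\ $\cN(0,1/4)$ entries. For $h,w\le k/2$,
\begin{align}
\s T_h(a,b)=\sum_c\omega_c\Big[1-\frac{|c_1-a|}h\Big]_+\Big[1-\frac{|c_2-b|}w\Big]_++\cN(0,A/G).\label{eq:tent}
\end{align}
\end{lemma}

\begin{proof}
The backward difference of $i\mapsto\frac12(f_a(i)-f_a(i+k))$ is $\delta_a-\frac12\delta_{a-k}-\frac12\delta_{a+k}$. So the mixed difference of the signal in $\s Y$ is $\lambda\sum_c\omega_c\delta_c$, which gives the signal part of \eqref{eq:local}. The four translates of the rectangle that enter $\s Y$ are disjoint, which gives the noise. Each factor in \eqref{eq:T} sums to zero, and $\ip{H_c,\one_{[a,a+h)}-\one_{[a-h,a)}}=[h-|c-a|]_+$. This proves \eqref{eq:tent}.
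\end{proof}

Until the end of Subsection~\ref{sec:genie}, assume $\tau>0$ and $\kappa<\infty$. For large $n$, the algorithm adds noise only if $(\tau,\kappa)=(\infty,0)$, and doing so preserves these limits. We let $\lambda$, $\s X$ and $\s Z$ refer to the data after this step, while $\pi$ always refers to the original data. We have $A\ge(k/L)\wedge(e^L/L^2)$, $L\le2\log n$, $\epsilon=O(1/L)$ and $\ell\le2L$. Hence, for every fixed $C$,
\begin{align}
\ell\to\infty,\quad\epsilon\ell^C\to0,\quad\ell^C=o(A),\quad A=O(k),\quad\epsilon\log A=\kappa_n+\epsilon\log\epsilon\to\kappa.\label{eq:scales}
\end{align}

We work under $\pr^\circ$. The log-likelihood ratio for adding $\lambda\Delta$ to the true mean image is
\[
\Lambda(\Delta)\triangleq\lambda\ip{\s Z,\Delta}-\tfrac12\lambda^2\norm\Delta^2.
\]
Given the particles, it satisfies
\begin{align}
\Lambda(\Delta+\Delta')=\Lambda(\Delta)+\Lambda(\Delta')-\ip{\Delta,\Delta'}/A,\qquad\bE\, e^{\Lambda(\Delta)/2}=e^{-\norm\Delta^2/(8A)}.\label{eq:Lambda}
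\end{align}
Shifting the row or the column of $x$ by $e$, and exchanging its column with that of a particle $c$, correspond to
\[
\Theta^1_e=(f_{x_1+e}-f_{x_1})\otimes f_{x_2},\quad\Theta^2_e=f_{x_1}\otimes(f_{x_2+e}-f_{x_2}),\quad\Delta_c=-(f_{x_1}-f_{c_1})\otimes(f_{x_2}-f_{c_2}).
\]
Call $|c_1-x_1|$ and $|c_2-x_2|$ the \emph{offsets} of $c$, and let $s_c$ be their product divided by $A$. Since $\norm{f_a-f_{a'}}^2=2(|a-a'|\wedge k)$, we have $\norm{\Delta_c}^2=4s_cA$ when both offsets are at most $k$. For a fixed integer $B\ge1$, let $\mathcal P_B$ be the set of untagged particles with $0<s_c\le B$, and define
\begin{align}
\Pi_{n,B}\triangleq\Big(\sum_{|e|\le B}\exp\Lambda(\Theta^1_e)\Big)^{-1}\Big(\sum_{|e|\le B}\exp\Lambda(\Theta^2_e)\Big)^{-1}\prod_{c\in\mathcal P_B}\frac1{1+\exp\Lambda(\Delta_c)}.\label{eq:PinB}
\end{align}

\begin{lemma}\label{lem:oracle}
We have $\bE^\circ|\mathcal P_B|=O(B^2)$ uniformly in $B$. For fixed $B$, w.h.p.\ all offsets in $\mathcal P_B$ are at least $\ell^2$, and $\Pi_{n,B}\Rightarrow\Pi_B$ for some positive random variable $\Pi_B$. Moreover, $\Pi_B\Rightarrow\Pi$ as $B\to\infty$, and $\bE\Pi=q(\tau)^216^{-\kappa}$.
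\end{lemma}

\begin{proof}
There are $4sA(\log(sA)+O(1))$ integer pairs $(i,j)$ with $0<|ij|\le sA$. With \eqref{eq:scales}, this gives the first claim.

Fix $B$. The expected number of points of $\mathcal P_B$ with an offset below $\ell^2$ is $O(\epsilon\log\ell)=o(1)$. For the other points, both offsets are at most $BA/\ell^2=o(k)$, so the torus plays no role. Hence $\{4s_c:c\in\mathcal P_B\}$ converges to a Poisson process of rate $\kappa$ on $(0,4B]$.

The expected number of pairs in $\mathcal P_B$ whose row offsets are within a factor $\ell$ of each other is $O(\epsilon^2\log A\log\ell)=o(1)$. For any other pair, $|\ip{\Delta_c,\Delta_{c'}}|\le4BA/\ell$. Also $\ip{\Delta_c,\Theta^i_e}=O(A/\ell^2)$ and $\ip{\Theta^1_e,\Theta^2_{e'}}=O(1)$. The Gaussian variables in different factors of \eqref{eq:PinB} are therefore asymptotically independent. Each sequence $(\Lambda(\Theta^i_e))_e$ is a two-sided walk with $\cN(-\tau_n,2\tau_n)$ steps, and its factor tends to $1$ if $\tau=\infty$. Finally, $\Lambda(\Delta_c)\sim\cN(-v/2,v)$ with $v=4s_c$. This proves convergence for fixed $B$.

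As $B\to\infty$, the limits $\Pi_B$ decrease, under the natural coupling, to a product of the form \eqref{eq:Pi}. The $y_i$ in this product form a Poisson process with intensity
\[
\kappa\int_0^\infty\frac{e^{-(y+v/2)^2/(2v)}}{\sqrt{2\pi v}}\,\mathrm dv=2\kappa e^{-(y+|y|)/2}=2\kappa(1\wedge e^{-y}).
\]
By the Laplace functional of a Poisson process,
\[
\bE\prod_i\frac1{1+e^{y_i}}=\exp\Big(-2\kappa\int_{\mathbb R}\frac{e^y\wedge1}{1+e^y}\,\mathrm dy\Big)=e^{-4\kappa\log2}.\qedhere
\]
\end{proof}

\subsection{Analysis of the tracking algorithm}

\begin{prop}\label{prop:alg}
We have $\bE\sum_t\hat\pi_t\le(1+o(1))m$. For every $\delta>0$ and all sufficiently large $B$,
\[
\limsup_{n\to\infty}\pr^\circ\big(\hat\pi_x<(1-\delta)\Pi_{n,B}\big)\le\delta .
\]
\end{prop}

\subsubsection{The number of seeds}

The sum $\sum_t\hat\pi_t$ is at most the number of seeds. At most one seed lies at $\norm\cdot_{h_0}$-distance less than $1$ from a given particle. By \eqref{eq:tent}, any other seed has two corners within distance $1$, or has noise above $1/4$. There are $O(n^2/G)=O(m/(\epsilon\ell^2))$ grid points, and at each of them these events have probability $O((\epsilon\ell^2)^2+e^{-\ell^2/32})$. Since $\ell\ge\log(1/\epsilon)$, the expected number of such seeds is $o(m)$. This proves the first claim.

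\subsubsection{A typical neighborhood}

Call a corner \emph{foreign} if it belongs to an untagged particle. For $h_0\le h\le G/h_0$, the \emph{window} of level $h$ is $\{t:\norm{t-x}_h\le\ell^{14}\}$. Its sides are $O(A/\ell^4)=o(k)$, so Lemma~\ref{lem:tent} applies to it. The following hold w.h.p.
\begin{enumerate}[label=(G\arabic*)]
\item Each window contains at most one foreign corner.
\item No foreign corner has one offset at most $\ell^{40}$ and the other at most $\ell^3A$.
\item No foreign corner has a product of offsets in $(0,A/\ell]$.
\end{enumerate}
Indeed, the failure probabilities are $O(\epsilon^2\ell^{60}\log A)$, $O(\epsilon\ell^{43})$ and $O(\epsilon\log A/\ell)$, and these vanish by \eqref{eq:scales}. At level $h$, write $u=|c_1-x_1|/h$ and $v=|c_2-x_2|/w$ for a foreign corner $c$. If $c$ lies in a window, then (G2) and (G3) give
\begin{align}
uv\ge1/(2\ell^3).\label{eq:uv}
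\end{align}

We also need to control the noise at points chosen by the algorithm. Given the particles, each noise term treated as an error below is a centered Gaussian variable. It is indexed by a level and a bounded number of coordinates, each of which lies on the grid of that level, of level $h_0$ or of level $h^*$ inside the corresponding window, or within $3r$ of a coordinate of $x$. (For the grid of level $h^*$ we use the window of level $h$.) There are $\ell^{O(1)}\log A=e^{O(\ell)}$ such variables. By a union bound, w.h.p.:
\begin{enumerate}[label=(G\arabic*),start=4]
\item Each of these variables is at most $\ell/16$ standard deviations in absolute value.
\end{enumerate}
In particular, the noise in every value of $\s T_h$ used below is at most $1/16$. From now on we assume (G1)--(G4).

\subsubsection{Following the tagged particle}

At the grid point nearest to a corner, the product of the two brackets in \eqref{eq:tent} is at least $(31/32)^2$. So $\s T_{h_0}>1/2$ at the grid point nearest to $x$, and some seed is within $\norm\cdot_{h_0}$-distance $3$ of $x$. Consider a run from this seed. Its row satisfies $|a-x_1|\le3h_0\le3h/\ell$ throughout Step 2.

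Call a random choice in Step 2(c) \emph{correct} if it selects the column closer to $x_2$. We claim that, as long as all choices are correct, every iteration starts with
\begin{align}
|b-x_2|\le3\ell w,\qquad\text{and every foreign corner has }u\ge\ell^3\text{ or }v\ge10\ell.\label{eq:inv}
\end{align}
This holds initially, by (G2). Suppose that it holds at level $h$. No foreign corner contributes to the statistics in (a). So (a) succeeds, and leaves $|b-x_2|<w$.

If a foreign corner has $u\le2\ell^3$ and $v<10\ell$, then $u\ge\ell^3$, and its nearest grid point is examined in (b). By (G1), at that point $|\s T_h|\ge\frac14(31/32)^2-\frac1{16}>\frac18$. Hence, if (b) finds nothing, there is no such corner, and \eqref{eq:inv} holds at level $2h$.

Suppose that (b) finds $(a',b')$. Then a foreign corner $c$ satisfies $\norm{c-(a',b')}_h<1$, and it is the only foreign corner in the window. It has $\ell^3/3\le u\le4\ell^3$ and $v\le11\ell+2$. By \eqref{eq:uv}, its coordinates at level $h^*$ satisfy
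\[
u^*\le4\ell^{-7},\qquad v^*\ge\ell^4/8\ge\ell^3 .
\]
So the scan in (c) sees $x$ and $c$ as two disjoint peaks. It returns one column within $w^*$ of $x_2$. If $\omega_c=1$, it also returns one column within $w^*$ of $c_2$, and it returns nothing else. After a correct choice, \eqref{eq:inv} holds at level $h^*$: the corner $c$ has $v^*\ge\ell^3$, and every other foreign corner had $u\vee v>\ell^{14}$ at level $h$. This proves the claim. Since $v$ increases with the level, $c$ is never found again.

\subsubsection{The probability of correct choices}

Consider the choice caused by a particle $c$. Let $I$ be the half-open interval between $x_1$ and $c_1$, let $I'$ be the one between $x_2$ and $c_2$, and let $\varsigma=\sgn((c_1-x_1)(c_2-x_2))$. The log-odds of the wrong choice are
\[
\hat y_c=-4\lambda\varsigma\ip{\s Y,\phi_{a,a'}\otimes\phi_{b_1,b_2}},\qquad\text{whereas}\qquad\Lambda(\Delta_c)=-4\lambda\varsigma\langle\tilde{\s Z},\one_{I\times I'}\rangle-2s_c .
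\]
The test function is supported in the window, and it annihilates the row and column terms in \eqref{eq:local}. The remaining signal is $\lambda$ times
\[
H_{x_1}\otimes H_{x_2}+H_{c_1}\otimes H_{c_2}=\tfrac12(H_{x_1}+H_{c_1})\otimes(H_{x_2}+H_{c_2})+\tfrac\varsigma2\one_{I\times I'} .
\]
With exact endpoints, $\ip{\phi_{x_1,c_1},H_{x_1}+H_{c_1}}=0$ and $\ip{\phi_{x_1,c_1},\one_I}=|I|$, and likewise for the columns. The estimated endpoints are off by at most $h\le3|I|/\ell^3$ and $w^*\le|I'|/\ell^3$, respectively. So the signal contributes $-2s_c(1+O(\ell^{-3}))$ to $\hat y_c$. Furthermore,
\[
\norm{\phi_{a,a'}\otimes\phi_{b_1,b_2}-\one_{I\times I'}}^2=O(s_cA/\ell^3).
\]
By (G4), uniformly in $c$,
\begin{align}
|\hat y_c-\Lambda(\Delta_c)|=O\big(s_c/\ell^3+\sqrt{s_c/\ell}\big)=o(1)\,(1+s_c).\label{eq:yhat}
\end{align}

Given the data, a run is deterministic as long as its choices are correct. The probability that all of them are correct is therefore $\prod_c(1+e^{\hat y_c})^{-1}$, over the particles met by that run. By \eqref{eq:yhat}, the factors with $s_c\le B$ contribute at least $1-o_{\pr}(1)$ times the last product in \eqref{eq:PinB}. For the others, use $\log(1+e^y)\le e^{y/2}$, together with \eqref{eq:Lambda}, \eqref{eq:yhat} and Lemma~\ref{lem:oracle}. The sum of $\log(1+e^{\hat y_c})$ over $s_c>B$ is then bounded by a random variable with mean
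\begin{align}
O\Big(\sum_{i\ge B}(i+1)^2e^{-i/3}\Big),\label{eq:tail}
\end{align}
which tends to zero as $B\to\infty$.

\subsubsection{The finishing step}

After correct choices, $|a-x_1|\le r$ and $|b-x_2|\le r$. If $\tau_n>\ell^3$, then $G=o(k)$. By \eqref{eq:tent} and (G2), the signal in $\s T_1(i_0,b)$ is $(1-o(1))\one\{i_0=x_1\}$, and so the output row is $x_1$.

Now let $\tau_n\le\ell^3$. An untagged particle $c$ contributes the same amount to all $\Gamma_i$ with $|i-x_1|\le3r$, unless $c_1$ is within $3r$ of $x_1+\{-k,0,k\}$ and $|c_2-x_2|\le k+r$. Such a particle exists with probability $O(pkr)=O(\epsilon\tau_nr)=o(1)$. In its absence,
\[
\Gamma_i=\text{const}+\lambda^2(k-|b-x_2|)(2H_{x_1}(i)-1)+\lambda\ip{\s Z,(\delta_i-\delta_{i+k})\otimes f_b}.
\]
Replacing $b$ by $x_2$ changes the second term by at most $r/A$, and the third by a Gaussian variable of variance at most $4r/A$. The average $\bar\Gamma$ equals the constant plus a Gaussian variable of variance $\tau_n/r$. By (G4), all these errors are $o(1)$, uniformly. So the weight of row $x_1+e$ relative to row $x_1$ is $\exp(\Lambda(\Theta^1_e)+o(1)|e|)$. By \eqref{eq:Lambda}, the square root of the total relative weight of $|e|>B$ is bounded by a random variable with mean at most $\sum_{|e|>B}\exp(-\tau_n|e|/5)$. This also tends to zero as $B\to\infty$. The column is treated in the same way.

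Combining this with \eqref{eq:tail}, we find that for large $B$, outside an event of probability at most $\delta+o(1)$, one run outputs $x$ with conditional probability at least $(1-\delta/2)\Pi_{n,B}$. The frequency over $\ell$ runs differs from this probability by $O_{\pr}(\ell^{-1/2})$, and $1/\Pi_{n,B}$ is tight. This proves Proposition~\ref{prop:alg}.\qed

\subsection{A posterior with side information}\label{sec:genie}

\begin{prop}\label{prop:genie}
For every $\delta>0$ and every $B$, there are positive random variables $\pi^\star$ with
\[
\bE^\circ[\pi_x/\pi^\star]\le1+o(1),\qquad\limsup_{n\to\infty}\pr^\circ\big(\pi^\star>(1+\delta)\Pi_{n,B}\big)\le\delta .
\]
\end{prop}

If $(\tau,\kappa)=(\infty,0)$, we may take $\pi^\star=1$, since $\Pi_{n,B}\to1$ in probability and $\bE^\circ\pi_x\le1+p$. We exclude this case from now on, so no noise has been added.

\subsubsection{The cluster of the tagged particle}

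Fix a large power of two $S$. Let $M=S$ if $\tau<\infty$ and $M=1$ otherwise. Put $g=\log_2\ell$ and $J=\lfloor\log_2(SA)\rfloor$. Identify $\bZ_n$ with $\{0,\dots,n-1\}$. A \emph{slot} is a dyadic interval of length $M$, and a \emph{$j$-cell} is a dyadic interval of columns of length $2^{J-j}$. Let $a_*$ be the first row of the slot containing $x_1$. The \emph{$j$th shell} is the set of rows $a$ with $2^j\le|a-a_*|<2^{j+1}$. Let $C(x)$ be the product of the slot of $x_1$ and the $g$-cell of $x_2$.

We grow a \emph{cluster}, starting from $\{x\}$, in stages $j=g,\dots,J-g$. At stage $j$, a $j$-cell is \emph{active} if it contains the column of a current member. Every particle whose row is in the $j$th shell and whose column is in an active cell then joins. Let $(a_0,b_0)=x$, and let $(a_i,b_i)$, $1\le i\le N$, be the other members in order of joining. Suppose that member $i$ joins at stage $j_i$, in the $j_i$-cell $I_i$. Call the cluster \emph{regular} if:
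\begin{enumerate}[label=(R\arabic*)]
\item $j_{i+1}\ge j_i+g$ for $1\le i<N$;
\item each $I_i$ contains the column of exactly one earlier member, denoted by $\pa(i)$;
\item the $N+1$ columns lie in distinct slots;
\item $C(x)$ is at distance more than $2^{J-g+2}$ from the border of $\{0,\dots,n-1\}^2$.
\end{enumerate}

The cluster is regular w.h.p. Since $2^{J-g}=o(k)$, this is clear for (R4). The shells are disjoint, so given the past, each active cell receives an independent Poisson number of new members, with mean at most $p2^{J+1}\le2S\epsilon$. Hence $\bE^\circ[N+1]\le e^{2S\epsilon J}=O(1)$. For fixed $N_0$, the probability that $N\le N_0$ and (R1) fails is $O(\epsilon g)=o(1)$. Finally, $b_i$ is uniform in $I_i$, so it shares a $(j_i+\lfloor g/2\rfloor)$-cell with an earlier column with probability $O(i2^{-g/2})$. If this never happens and (R1) holds, then so do (R2) and (R3).

\subsubsection{The side information}

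If the cluster is not regular, reveal all particles and the tag. Otherwise reveal that it is regular, together with
\begin{itemize}
\item the box $C(x)$ and all particles outside the cluster;
\item the rows $a_i$ and the cells $I_i$, for $1\le i\le N$;
\item the unordered set of the $N+1$ slots that contain the columns.
\end{itemize}
Let $\nu$ be the conditional law of $x$ given $\s X$ and this information, and set $\pi^\star=\nu(x)$. The law $\nu$ is supported on $C(x)$, and the boxes $C$ partition the torus. By \eqref{eq:mecke} and Jensen's inequality,
\[
\bE^\circ\frac{\pi_x}{\pi^\star}\le\bE^\circ\pi(C(x))=\frac1m\sum_C\bE\,\pi(C)^2\le\frac1m\sum_C\bE\,\xi(C)^2\le1+pM2^{J-g}=1+o(1).
\]
This is the first claim of Proposition~\ref{prop:genie}.

We now list the configurations that are compatible with regular side information. Given $\sigma\in\{0,1\}^N$, start from the truth and, for $i=N,N-1,\dots,1$, exchange the current columns of members $i$ and $\pa(i)$ if $\sigma_i=1$. Then move each column, and the row of member $0$, anywhere within its slot.

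Every configuration obtained in this way is compatible. By downward induction, exchange $i$ takes place inside $I_i$, because the exchanges made before it moved columns only within finer cells. Exchanges with index at most $i$ merely permute the columns of members $0,\dots,i$. So, for $j\le j_{i+1}$ (or for all stages $j$, if $i=N$), these members occupy the same $j$-cells as in the truth, with the same multiplicities. The active cells at every stage are therefore unchanged. The same members join, no others do, and (R1)--(R4) still hold.

There are no other compatible configurations. The cell $I_N$ contains exactly two of the revealed slots, and member $N$ must take one of them. Whichever it takes, $I_{N-1}$ contains exactly two of the remaining slots, and so on. This leaves $2^N$ assignments of slots to members, and they correspond one-to-one to the vectors $\sigma$.

All compatible configurations have the same prior probability. Indeed, $x$ is uniform, and the $N$ untagged members occupy distinct pixels that hold no particle from outside the cluster. Note also that member $0$ keeps its column slot if and only if $\sigma_i=0$ for all $i$ with $\pa(i)=0$. Otherwise the largest such $i$ with $\sigma_i=1$ receives that slot and keeps it.

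\subsubsection{Factorization of the likelihood}

Condition on particles for which the cluster is regular and $N\le N_0$. There are then $O(1)$ compatible configurations. Each has posterior weight proportional to $\exp\Lambda(\Delta)$, where $\Delta$ is the change that it makes in the sum of the blocks. Put
\[
\Delta^{(i)}=-(f_{a_i}-f_{a_{\pa(i)}})\otimes(f_{b_i}-f_{b_{\pa(i)}}),\qquad\Theta^{(i)}_e=f_{x_1}\otimes(f_{b_i+e}-f_{b_i}).
\]
Exchange $i$ involves two rows at distance $O(2^{j_i})$. By (R1), the two current columns are within $2^{J-j_i-g}$ of $b_i$ and $b_{\pa(i)}$. So its effect differs from $\Delta^{(i)}$ by a matrix of squared norm $O(2^{J-g})=o(A)$. The cluster has diameter $O(2^{J-g})$. Hence, with an error of the same size, moving the column $b_i$ by $e_i$ has effect $\Theta^{(i)}_{e_i}$, and moving the tagged row by $e$ has effect $\Theta^1_e$.

These matrices all have squared norm $O(A)$, because shifts occur only when $\tau<\infty$. The inner product of any two of them is $o(A)$:
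\begin{itemize}
\item for $i<i'$, we have $|\langle\Delta^{(i)},\Delta^{(i')}\rangle|=O(2^{j_i}2^{J-j_{i'}})=O(2^{J-g})$;
\item an exchange and a shift have inner product $O(M2^{J-g})$;
\item two column shifts have disjoint supports, by (R3);
\item the row shift and a column shift have inner product $O(M^2)$.
\end{itemize}
By \eqref{eq:Lambda}, simultaneously for all compatible configurations,
\[
\Lambda(\Delta)=\sum_{i=1}^N\sigma_i\Lambda(\Delta^{(i)})+\sum_{i=0}^N\Lambda(\Theta^{(i)}_{e_i})+\Lambda(\Theta^1_e)+o_{\pr}(1).
\]
So the posterior is asymptotically a product measure. Since $\Theta^{(0)}_e=\Theta^2_e$ and $N$ is tight, we obtain
\begin{align}
\pi^\star=(1+o_{\pr}(1))\Big(\sum_e\exp\Lambda(\Theta^1_e)\Big)^{-1}\Big(\sum_e\exp\Lambda(\Theta^2_e)\Big)^{-1}\prod_{i:\,\pa(i)=0}\frac1{1+\exp\Lambda(\Delta^{(i)})},\label{eq:pistar}
\end{align}
where the sums run over the shifts that stay in the slots of $x_1$ and $x_2$.

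It remains to compare \eqref{eq:pistar} with \eqref{eq:PinB}. If $\tau<\infty$, the sums include all $|e|\le B$, except with probability $O(B/S)$. If $\tau=\infty$, the sums in \eqref{eq:PinB} tend to $1$. By Lemma~\ref{lem:oracle}, w.h.p.\ each $c\in\mathcal P_B$ lies in a shell $j\in[g,J-g]$, and $|c_2-x_2|\le(4B/S)2^{J-j}$. Given $x_1$ and the positions of the particles relative to $x$, the column $x_2$ is uniform. So $c_2$ and $x_2$ share a $j$-cell, except with probability $O(B/S)$. When they do, $c$ joins the cluster with parent $0$.

Thus, except with probability $O(B^3/S)+o(1)$, the right side of \eqref{eq:pistar} is at most $(1+\delta)\Pi_{n,B}$, since additional terms only decrease it. Taking $S$ large proves Proposition~\ref{prop:genie}.\qed

\subsection{Proofs of Theorems~\ref{thm:alg} and \ref{thm:limit} and Corollary~\ref{cor}}

\subsubsection{The case $\tau>0$ and $\kappa<\infty$}

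Fix a small $\delta>0$, take $B$ large, and set
\[
U=\hat\pi_x/\pi_x,\qquad V=\pi_x/\pi^\star .
\]
By \eqref{eq:mecke} and Proposition~\ref{prop:alg}, $\bE^\circ U=m^{-1}\bE\sum_t\hat\pi_t\le1+o(1)$. By Proposition~\ref{prop:genie}, $\bE^\circ V\le1+o(1)$. With probability at least $1-2\delta-o(1)$, the two propositions give
\begin{align}
(1-\delta)\,\Pi_{n,B}/U\le\pi_x\le(1+\delta)\,V\,\Pi_{n,B},\label{eq:sandwich}
\end{align}
and hence $UV\ge1-2\delta$. On the other hand,
\[
\bE^\circ(\sqrt U-\sqrt V)^2+2\,\bE^\circ\sqrt{UV}=\bE^\circ U+\bE^\circ V\le2+o(1).
\]
It follows that both $\bE^\circ(\sqrt U-\sqrt V)^2$ and $\bE^\circ|\sqrt{UV}-1|$ are $O(\delta)+o(1)$. So $U$ and $V$ tend to $1$ in probability, as first $n\to\infty$ and then $\delta\to0$ and $B\to\infty$. Now \eqref{eq:sandwich} and Lemma~\ref{lem:oracle} give $\pi_x\Rightarrow\Pi$.

Since $U$ does not depend on $\delta$ or $B$, it tends to $1$ in probability as $n\to\infty$. By \eqref{eq:mecke},
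\[
\frac1m\bE\norm{\hat\pi-\pi}_1=\bE^\circ|U-1|=\bE^\circ U-1+2\,\bE^\circ[1-U]_+\longrightarrow0 .
\]

For the running time, compute the two-dimensional partial sums of $\s X$ and $\s Y$ once. Each $\s T_h$, $y$ or $\Gamma_i$ then costs $O(1)$ operations. There are $O(n^2/G)$ seeds, and the runs from each cost $\ell^{O(1)}\log G=o(G)$ operations. This proves Theorem~\ref{thm:alg}.

By Jensen's inequality, $\bE^\circ\pi_x^2\le\bE\xi_0^3/p=O(1)$. So $\pi_x$ is uniformly integrable, and
\begin{align}
\bE^\circ\pi_x\longrightarrow q(\tau)^216^{-\kappa}.\label{eq:mean}
\end{align}

\subsubsection{The case $\tau=0$ or $\kappa=\infty$}

The quantity $\bE^\circ\pi_x=1+p-\s{MMSE}$ is nondecreasing in $\lambda$, because an observer can add noise. In the present case $\lambda^2=o(k^{-1}\vee pL)$. Raise $\lambda^2$ to $\delta(k^{-1}\vee pL)$. Then $\tau_n\ge\delta$ and $\kappa_n\le1/\delta$, with equality in at least one of them. Applying \eqref{eq:mean} along subsequences gives
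\[
\limsup_{n\to\infty}\bE^\circ\pi_x\le q(\delta)^2\vee16^{-1/\delta}.
\]
As $\delta\to0$, each term of the series defining $Q_\delta$ tends to $1$ in probability, so $q(\delta)\to0$. Hence $\bE^\circ\pi_x\to0$. This completes the proof of Theorem~\ref{thm:limit}, and shows that \eqref{eq:mean} holds in all cases.\qed

\subsubsection{The corollary}

Item 1 is \eqref{eq:mean}. In item 2, the optimal set is $\{t:\pi_t>\theta\}$. By \eqref{eq:mecke}, its normalized value is $\bE^\circ[1-\theta/\pi_x]_+$, which converges by Theorem~\ref{thm:limit}.

If $\tau=0$ or $\kappa=\infty$, the zero estimator and the empty set attain the two limits. Otherwise, the set $\{t:\hat\pi_t>\theta\}$ loses at most $\bE\norm{\hat\pi-\pi}_1=o(m)$. The estimator $\hat\pi\wedge1$ attains the limiting MMSE, because
\[
\bE\norm{\hat\pi\wedge1-\pi}^2\le2\,\bE\norm{\hat\pi-\pi}_1+2n^2\,\bE[\xi_0-1]_+^2=o(m).
\]

For item 3, the same inequality with $(\hat\xi,\xi)$ in place of $(\hat\pi,\pi)$ shows that almost exact recovery forces $\s{MMSE}\to0$. Since $q(\tau)<1$ for finite $\tau$, every subsequential limit of $(\tau_n,\kappa_n)$ must then be $(\infty,0)$. Conversely, in that case, rounding $\hat\pi\wedge1$ to the nearest integer gives $\bE\|\hat\xi-\xi\|_1\le4\,\bE\norm{\hat\pi\wedge1-\xi}^2=o(m)$.\qed

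\subsection{Proof of Theorem~\ref{thm:upper}}

We use the statistics \eqref{eq:T} with new parameters, and add no noise. Let $h_0$ be the largest power of two that is at most $\rho$, where $\rho=1$ in item 2. Let $G$ be the least power of two that is at least $h_0^2\vee10^3A\log n$. We use the levels $h_0\le h\le G/h_0$. By the hypotheses, $G/h_0=o(k)$, so \eqref{eq:tent} applies. With probability at least $1-n^{-3}$, the noise in $\s T_h$ is at most $1/8$ at every pixel and level.

As seeds, take a maximal set of pixels with $\s T_{h_0}>1/2$ whose pairwise $\norm\cdot_{h_0}$-distances are at least $2$. From each seed $(a,b)$, and for $h=2h_0,4h_0,\dots,G/h_0$, move $b$ by at most $2w$ to a column with $\s T_h(a,b)>1/2$, if there is one. List the final points. There are $O(n^2/G)$ seeds and each costs $O(G)$ operations.

Call a corner \emph{crowded} if, at some level, a corner of another particle is within $\norm\cdot_h$-distance $8$ of it. The expected number of crowded corners is
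\[
O\big(mpG\log(2G/h_0^2)\big)=O(m\eta),\qquad\eta\triangleq p\rho^2+pA\log^2n .
\]

Let $x$ be a particle whose corner of weight $1$ is not crowded. Then $\s T_{h_0}(x)>1/2$, so some seed lies within distance $2$ of $x$. The signal at that seed exceeds $3/8$ and comes only from $x$. Hence $|a-x_1|<5h_0/8$ and $|b-x_2|<G/h_0$. At each later level, $\s T_h(a,x_2)\ge\frac{11}{16}-\frac18>\frac12$, and no other corner contributes to the statistics examined. By induction, each move is possible and leaves $|b-x_2|<w$. At the end $w=h_0$, so the list hits $x$.

Every seed is at distance less than $1$ from a particle or from a crowded corner, and each of these accounts for at most one seed. Thus, in expectation, the list has at most $m+O(m\eta)+o(1)$ entries and misses $O(m\eta)+o(1)$ particles. In item 1, $\eta\to0$. In item 2, $m\eta\to0$, so w.h.p.\ no corner is crowded, and the list is exactly the set of locations.\qed

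\subsection{Proof of Theorem~\ref{thm:lower}}

By passing to subsequences, we may treat the two terms in each maximum separately.

\subsubsection{Recovery within $\rho$}

Let $\hat{\s K}$ be the set of pixels that differ from a listed pixel by less than $\rho$ in both coordinates. Then $\bE|\hat{\s K}|=O(m\rho^2)$, and we must show that $\bE\,\xi(\hat{\s K})=m\,\pr^\circ(x\in\hat{\s K})$ is $o(m)$.

Suppose that $\lambda^2k\rho\to0$. Fix $N$, and let $D=\{-N\rho,\dots,N\rho\}^2$. For $d\in D$ we have $\lambda^2\norm{F_x-F_{x+d}}^2\le4N\lambda^2k\rho\to0$. So moving the tagged particle by $d$ changes the law of $\s X$ by $o(1)$ in total variation, and
\[
\pr^\circ(x\in\hat{\s K})=\pr^\circ(x+d\in\hat{\s K})+o(1),
\]
uniformly in $d$. Average over $d$ and apply \eqref{eq:mecke}. Since $p\rho^2\to0$, the squares $t+D$ around the particles are disjoint after discarding an expected $o(m)$ of them. Therefore
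\[
\pr^\circ(x\in\hat{\s K})\le\frac{\bE|\hat{\s K}|}{m|D|}+o(1)=O(N^{-2})+o(1),
\]
and $N$ is arbitrary.

Suppose instead that $\lambda^2=o(p/\log^4k)$. The discrete Fourier transform of $f_0$ satisfies $|\hat f_0(j)|\le k\wedge n/(2|j|)$, so $\sum_j|\hat f_0(j)|=O(n\log k)$. Bounding the entropy of $\s X$ by that of a Gaussian with the same covariance, and using $\log(1+z^2)\le z$, we get
\[
I(\xi;\s X)\le\frac12\sum_{i,j}\log\big(1+p\lambda^2|\hat f_0(i)\hat f_0(j)|^2\big)=O\big(\lambda\sqrt p\,n^2\log^2k\big)=o(m).
\]
For a fixed set $K$, we have $\bE\exp(\xi(K)-(e-1)p|K|)=1$. The variational formula for relative entropy then gives
\[
\bE\,\xi(\hat{\s K})\le I(\xi;\s X)+(e-1)\,p\,\bE|\hat{\s K}|=o(m).
\]

\subsubsection{Exact recovery}

Suppose that $\lambda^2k\to0$. Apply item 1 with $\rho=1$ to the support of $\hat\xi$, replaced by the empty list if it has more than $2m$ points. W.h.p.\ there are between $m/2$ and $2m$ particles, so $\pr(\hat\xi=\xi)\to0$.

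Suppose instead that $\lambda=o(m/n)$. Choose an integer $d=d(n)$ such that $dm/n\to\infty$, so slowly that $\lambda d\to0$ and $pd^2\to0$. Place $\lfloor n/d\rfloor^2$ disjoint $d\times d$ squares in the torus. Call a square \emph{double} if it holds exactly two locations, in distinct rows and columns. The number of double squares is binomial, with mean $\Theta((dm/n)^2)\to\infty$.

Fix $N$, and reveal everything except the pairing of rows with columns in the first $N$ double squares. This leaves $2^N$ equally likely configurations, whose mean images are within distance $2N\lambda d\to0$ of one another. Any estimator is therefore correct with probability at most $2^{-N}+o(1)$, and $N$ is arbitrary.\qed

\section{Conclusions and future work}

For randomly placed square particles of vanishing density, under assumption \eqref{eq:standing}, we found the exact limit of picking to the pixel, and an algorithm that reaches it in linear time. Overlap creates a new statistical barrier but no computational one. Its whole effect on the posterior at a typical particle is a Poisson collection of pairwise exchanges.

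Several questions remain. The exchange relies on the product structure of a square, and we have proved nothing about curved shapes or random orientations, for which the cost of crowding may be quite different. The logarithmic gaps between Theorems~\ref{thm:upper} and \ref{thm:lower} are open. So is the case of a constant density $p$, where exchanges at different scales no longer separate. Finally, our algorithm uses the shape of the particle, and it would be valuable to know how much crowding can be tolerated when the shape must be learned from the same image.

\end{document}
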